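# Multidimensional scaling with quadratic convergence after smoothed polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known quadratic rates for the minimization of *STRESS* are local: they do not bound the work needed before the rate sets in. We bound this work for randomly perturbed data. Let $n$ objects be embedded in $R^m$, let the weights lie in $[\sigma/n,1]$, and let arbitrary dissimilarities from $[\sigma,1-\sigma]$ be perturbed independently and uniformly in intervals of length $\sigma$. We give a randomized algorithm whose preliminary phase takes $(n/\sigma p)^{O(m)}$ real operations. With probability at least $1-p$ it ends at a point from which Newton's method, implemented by conjugate gradients, converges quadratically to a local minimum. Nothing is assumed about that minimum, and degenerate embeddings are included. For fixed $m$, the accuracy $\varepsilon$ then costs $O(n^3\log\log(1/\varepsilon))$ further operations.

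**Key words:** multidimensional scaling, conjugate gradients, quadratic convergence rate, smoothed analysis.

**1. Introduction.** In multidimensional scaling, $n$ objects with dissimilarities $\delta_{ij}$ are represented by points $x_1,\dots,x_n\in R^m$, $m<n$, which form the rows of a matrix $X$. Usually $m$ is 2 or 3. The points are found by minimizing the *STRESS* function

$$f(X,\delta)=\sum_{i<j}w_{ij}\bigl(d_{ij}(X)-\delta_{ij}\bigr)^2,\qquad d_{ij}(X)=\|x_i-x_j\|, \tag{1}$$

with positive weights. There are $N=nm$ variables and $M=n(n-1)/2$ dissimilarities.

The usual majorization method typically converges linearly (de Leeuw, 1988). Žilinskas (1996, Theorem 2) stated that conjugate gradients converge quadratically to a local minimum of regularised *STRESS*, provided the embedding is nondegenerate, i.e., does not lie in a proper affine subspace. This statement needs two corrections. His regularisation excludes translations but not rotations, so the Hessian remains singular for $m\ge2$. Also, the quadratic rate of conjugate gradients refers to cycles of $N$ steps with restarts (Cohen, 1972); without restarts it may be only linear (Crowder and Wolfe, 1972).

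Kearsley, Tapia and Trosset (1998) removed the rotations and applied Newton's method. For general functions, positive definiteness of the Hessian has since been weakened to an error bound (Yue, Zhou and So, 2019; Rebjock and Boumal, 2023). Singular solutions have been treated by deflation (Leykin, Verschelde and Zhao, 2006) and by tensor methods (Welzel et al., 2025).

All these rates hold in a neighbourhood of the solution, with no polynomial bound on the work needed to enter it. Global bounds such as those of Nesterov and Polyak (2006) are polynomial in $1/\varepsilon$ and give only approximately stationary points. Genericity theorems, such as that of Chen (2015) for certain sparse graphs, do not bound the size of the neighbourhood. The recent theorems excluding spurious minima (Criscitiello, 2026; Yan and Zhao, 2026) concern squared distances, exact data and an enlarged dimension.

The present paper proves a global, non-asymptotic quadratic convergence theorem in the setting of smoothed analysis (Spielman and Teng, 2004). The weights are fixed, the vector $\delta\in R^M$ is random, and a number $K\ge n$ is known such that

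$$1/K\le w_{ij}\le1,\qquad 2/K\le\delta_{ij}\le1, \tag{2}$$

$$|P(\delta+v\in A)-P(\delta\in A)|\le K\|v\|\quad\text{for all } v\in R^M \text{ and Borel sets } A. \tag{3}$$

In the model of the abstract one can take $K=n/\sigma$. Under (2) and (3), with probability at least $1-p$, the quadratic rate sets in after $(K/p)^{O(m)}$ operations (Theorem 4). The hypothesis on the unknown minimum is thus replaced by a hypothesis on the data. To our knowledge no such bound was known, even for $m=2$. An operation is an exact arithmetic operation, a square root, a comparison, or a random choice from a finite set.

The difficulty is that the minimum found by a descent depends on the data, and a union bound over all local minima is too weak. We let the data arrive at $\delta$ along a random walk of random length, and follow them by local descent. A nearly singular Hessian allows an unusually large decrease of *STRESS* at the next step. The expected total decrease is bounded, so this happens rarely.

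Related ideas are the random homotopies for complex polynomial systems (Beltrán and Pardo, 2009), the isolation of global optima by noise (Beier and Vöcking, 2006), and random-walk perturbations in online prediction (Devroye, Lugosi and Neu, 2013). Bhojanapalli et al. (2018) gave a smoothed analysis of approximate second-order points of factorized semidefinite programs of sufficiently large rank.

**2. Local descent reaches separated configurations.** In all that follows, data vectors belong to the box $Q=[1/K,2]^M$, and $\delta$ is omitted from $f$ when it is fixed. Configurations may have any dimension up to $n$. Configurations and directions are centred, i.e., their columns are orthogonal to $\mathbf 1=(1,\dots,1)^T$. Matrices carry the Frobenius norm.

The letter $c$ denotes absolute constants, and $A\lesssim B$ means $A\le K^cB$. The algorithm has one parameter $\theta\le K^{-c_0}$, a power of 2, where $c_0$ is a sufficiently large absolute constant. The constants $c$ do not depend on $c_0$, so each fixed positive power of $\theta$ absorbs the factors $K^c$. Put

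$$a=\theta^m,\qquad \eta=a^{30}.$$

Let $A_{ij}=(e_i-e_j)(e_i-e_j)^T$. These matrices form a basis of the space of symmetric matrices with zero row sums, which we regard as operators on $\mathbf 1^\perp$. For such a matrix put $s_{ij}(B)=\langle A_{ij},B\rangle$, so that $s_{ij}(XX^T)=d_{ij}^2(X)$. The linear maps $B\mapsto(s_{ij}(B))$ and $(\omega_{ij})\mapsto\sum\omega_{ij}A_{ij}$ and their inverses have norms $\lesssim1$.

For $X$ with distinct points define

$$\Omega(X)=\sum_{i<j}w_{ij}\Bigl(1-\frac{\delta_{ij}}{d_{ij}}\Bigr)A_{ij},\qquad J_{ij}(U)=\frac{\langle x_i-x_j,u_i-u_j\rangle}{d_{ij}} .$$

The gradient of $f$ and its second derivative in the direction $U$ are

$$\nabla f=2\Omega X,\qquad H_X(U)=2\langle U,\Omega U\rangle+2\sum_{i<j}\frac{w_{ij}\delta_{ij}}{d_{ij}}J_{ij}^2(U). \tag{4}$$

Expanding each term of (1) gives, for a configuration $Z$ of any dimension,

$$f(Z)-f(X)=\langle\Omega(X),ZZ^T-XX^T\rangle+\sum_{i<j}\frac{w_{ij}\delta_{ij}}{d_{ij}(X)}\bigl(d_{ij}(Z)-d_{ij}(X)\bigr)^2. \tag{5}$$

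In the region $\|X\|\lesssim1$, $\min d_{ij}\ge1/(16K^3)$, the derivatives of $f$ and $\Omega$ up to the third order in $(X,\delta)$ are $\lesssim1$. All Taylor expansions below stay in this region. Since $\sum d_{ij}^2=n\|X\|^2$ and $\langle\nabla f,X\rangle=2\sum w_{ij}(d_{ij}^2-\delta_{ij}d_{ij})$, we also have

$$\|\nabla f(X)\|\le1\ \Longrightarrow\ \|X\|\lesssim1. \tag{6}$$

The *descent* repeats the first applicable one of the following steps, and stops when none applies.

- **D1.** If some $d_{ij}<1/(4K^3)$, shift the first coordinate of $x_i$ by $\pm h$, $h=1/(2K^3)$, taking the better sign, and centre the result.
- **D2.** If $\|\nabla f\|>\eta^9$, replace $X$ by $X-\nabla f/(2n)$.
- **D3.** If $H_X(U)\le-\eta$ for some unit $U$, replace $X$ by the better of $X\pm\eta^2U$.

Here and below, a quadratic form is tested on a subspace by Cholesky factorization. In $\lesssim1$ operations this either confirms positive definiteness or returns a nonzero vector on which the form is nonpositive.

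**Theorem 1.** *Let $\delta\in Q$. Started at a configuration of norm $\lesssim1$, the descent never increases $f$, and stops after $\lesssim\eta^{-18}$ operations at a configuration with*

$$d_{ij}\ge1/(4K^3),\qquad\|\nabla f\|\le\eta^9,\qquad H_X(U)\ge-\eta\|U\|^2\ \text{ for all } U. \tag{7}$$

*The norm of this configuration is $\lesssim1$, with a bound independent of the start.*

*Proof.* Each $d_{kl}$ is convex in $X$. In D1 the two new values of $d_{ij}$ have sum at least $2h$. Hence the two possible changes of $f$ have sum at most

$$2nh^2-4w_{ij}\delta_{ij}(h-d_{ij})\le2nh^2-2h/K^2\le-h/K^2,$$

and D1 decreases $f$ by at least $1/(4K^5)$.

Convexity of the distances also gives $f(X+U)\le f(X)+\langle\nabla f,U\rangle+n\|U\|^2$. So D2 decreases $f$ by at least $\eta^{18}/(4n)$. As long as $f$ has not increased, $f\lesssim1$ and therefore $\|X\|\lesssim1$. Thus D3 decreases $f$ by at least $\eta^5/2-K^c\eta^6\ge\eta^5/4$. Since $f\ge0$, the bound on the number of operations follows. The last assertion is (6). ∎

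**Corollary 1.** *For $\delta\in Q$, a global minimum point in any dimension satisfies $d_{ij}\ge1/(4K^3)$ and $\|X\|\lesssim1$.*

Indeed, D1 cannot apply at such a point, and its gradient vanishes. The estimate for D1 is a quantitative form of the differentiability theorem of de Leeuw (1984).

**3. Minimization of regularised *STRESS* by conjugate gradients.** For a configuration $Y$ of dimension $r\le m$ let

$$E(Y)=\{U\in R^{n\times r}:\ U\text{ is centred and }Y^TU\text{ is symmetric}\}.$$

This subspace contains $Y$. The regularised *STRESS* is the restriction of $f$ to $E(Y)$, which excludes both translations and rotations (cf. Journée et al., 2010).

For $U\in E(Y)$ we have $\operatorname{tr}(Y^TU)^2\ge0$, and therefore $\|YU^T+UY^T\|^2\ge2\|YU^T\|^2$. Moreover $s_{ij}(YU^T+UY^T)=2d_{ij}J_{ij}(U)$. Consequently, if the points are distinct and $\|Y\|\lesssim1$,

$$\sum_{i<j}J_{ij}^2(U)\gtrsim\lambda_{\min}(Y^TY)\,\|U\|^2,\qquad U\in E(Y). \tag{8}$$

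We say that $Y$ is *$\lambda$-regular* if the following checkable conditions hold.

- **R1.** All $d_{ij}(Y)\ge1/(8K^3)$, and $\|\nabla f(Y)\|\le\lambda^3$.
- **R2.** $Y^TY\succ\lambda I$, and $H_Y(U)>\lambda$ for all unit $U\in E(Y)$.
- **R3.** If $r<m$, then $y^T\Omega(Y)y>\lambda$ for all unit $y$ orthogonal to $\mathbf 1$ and to the columns of $Y$.

The *main iteration* is Newton's method for the restriction $\tilde f$ of $f$ to the fixed subspace $E(Y)$:

$$Y^0=Y,\qquad Y^{k+1}=Y^k+S^k,\qquad\nabla^2\tilde f(Y^k)S^k=-\nabla\tilde f(Y^k). \tag{9}$$

The linear system is solved by one cycle of at most $N$ conjugate gradient steps. Each step needs a Hessian-vector product and a projection on $E(Y)$, in total $O(mn^2+m^3n)$ operations. If $r<m$, configurations are completed by zero columns.

**Theorem 2.** *Let $\delta\in Q$, and let $Y$ be $\lambda$-regular with $0<\lambda\le\theta$. Then (9) converges to a local minimum point $X^*$ of STRESS in $R^m$, strict up to congruence, with $f(X^*)\le f(Y)$ and*

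$$\|Y^{k+1}-X^*\|\le\lambda^{-3/2}\|Y^k-X^*\|^2,\qquad\|Y^k-X^*\|\le2^{-2^k}. \tag{10}$$

*If $r<m$, then $X^*$ is a global minimum point.*

*Proof.* By (6), $\|Y\|\lesssim1$. On the ball of radius $5\lambda^2$ about $Y$ in $E(Y)$, the Hessian of $\tilde f$ is at least $\lambda-K^c\lambda^2\ge\lambda/2$. On the boundary of the ball $\tilde f>\tilde f(Y)$, by R1. So $\tilde f$ has a unique minimum point $X^*$ in the ball, it is interior, and $\|X^*-Y\|\le2\lambda^2$.

Within the distance $2\lambda^2$ from $X^*$, the usual estimate for Newton's method holds with the constant $K^c/\lambda\le\lambda^{-3/2}$. Since $\lambda^{-3/2}\cdot2\lambda^2\le1/2$, induction gives (10).

The matrix $Y^TX^*$ is symmetric, and it is positive definite because $\|Y^T(X^*-Y)\|\lesssim\lambda^2$. For $Z$ near $X^*$ take the polar decomposition $Y^TZ=CO$. The orthogonal factor $O$ is near $I$, so $ZO^T$ belongs to $E(Y)$ and is near $X^*$. Thus $X^*$ is a local minimum point in $R^r$, strict up to congruence.

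Let $r<m$. The matrix $\Omega(X^*)$ annihilates the $r$-dimensional column space of $X^*$. It differs from $\Omega(Y)$ by $\lesssim\lambda^2$, so it is positive definite on the subspace in R3, which has dimension $n-1-r$. These two subspaces meet only in zero and hence span $\mathbf 1^\perp$. Therefore $\Omega(X^*)\succeq0$. By (5), $X^*$ is a global minimum point in every dimension, unique up to congruence. ∎

It remains to find a regular configuration. Call $X\in R^{n\times m}$ *thick* if $X^TX\succ\eta I$, and *thin* otherwise. Call it *soft* for given data if it is thick and $H_X(U)\le\eta^3$ for some unit $U\in E(X)$. Put

$$\tau=\eta^5,\qquad T=\eta^{-9},\qquad\text{so that}\quad T\tau^2=\eta .$$

The *preliminary phase* starts from a configuration $X^{\rm in}$ with $\|X^{\rm in}\|\le K$, chosen independently of $\delta$ and of the random choices below.

**Step 1.** Independently choose $s$ uniformly from $\{0,\dots,T-1\}$, and $g^1,\dots,g^T$ uniformly from the $2M$ vectors in $R^M$ with one coordinate $\pm\tau$ and all others zero. Put

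$$\delta^t=\delta-g^{t+1}-\dots-g^s,\qquad t=0,\dots,s,$$

so that $\delta^s=\delta$. Report failure if some $\delta^t\notin Q$.

**Step 2.** Obtain $X^0$ from $X^{\rm in}$ by the descent for $\delta^0$. For $t=1,\dots,s$ obtain $X^t$ by the descent for $\delta^t$, started as follows. If $X^{t-1}$ is soft for $\delta^{t-1}$, with the direction $U$ returned by the test, start at the best for $\delta^t$ of the three points $X^{t-1}$, $X^{t-1}\pm\eta^3U$. Otherwise start at $X^{t-1}$.

**Step 3.** Put $Y=X^s$. If it is thick, put $\lambda=\eta^3$. If it is thin, put $\lambda=a^2$ and reduce the dimension: while $\|Yv\|^2\le a^{14}$ for some unit $v$, project the points on $v^\perp$ and write them in an orthonormal basis of $v^\perp$.

**Step 4.** If $Y$ is $\lambda$-regular for $\delta$, start (9). Otherwise report failure.

By Theorem 1, all $X^t$ have norm $\lesssim1$, and this phase takes $\lesssim T\eta^{-18}=\eta^{-27}$ operations.

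**4. Degenerate embeddings.** Local minima lying in a proper subspace occur for open sets of data, so they cannot be discarded. We treat them through the problem without restriction on the dimension.

For $\delta\in Q$ take a global minimum point $Z$ in $R^n$ and put $B_*=ZZ^T$, $\Omega_*=\Omega(Z)$. The gradient vanishes, so $\Omega_*B_*=0$. Since $Z$ is centred, there is a unit $v$ with $Zv=0$, and (4) with $U=yv^T$ gives $\Omega_*\succeq0$. By (5), $B_*$ is unique.

Conversely, let $B\succeq0$ and $\Omega=\sum\omega_{ij}A_{ij}\succeq0$ satisfy $\Omega B=0$ and $s_{ij}(B)>0$. Define, as in inverse scaling (de Leeuw and Groenen, 1997),

$$\Delta_{ij}(B,\Omega)=\sqrt{s_{ij}(B)}\,\bigl(1-\omega_{ij}/w_{ij}\bigr). \tag{11}$$

If $\Delta(B,\Omega)\in Q$, then (5) shows that $B_*=B$ and $\Omega_*=\Omega$ for these data.

Let $d,d'$ be the optimal distance vectors for $\delta,\delta'\in Q$. Apply (5) at each of the two solutions and add. By Corollary 1,

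$$\|d'-d\|^2\lesssim2\sum w_{ij}(\delta'_{ij}-\delta_{ij})(d'_{ij}-d_{ij}).$$

Hence $B_*$ and $\Omega_*$ are Lipschitz functions of $\delta\in Q$ with constants $\lesssim1$.

Let $\beta_1\ge\dots\ge\beta_{n-1}$ be the eigenvalues of $B_*$, and $\nu_1\le\dots\le\nu_{n-1}$ those of $\Omega_*$. They have the same Lipschitz bounds, and $\beta_i\nu_i=0$. The next theorem is a quantitative counterpart, for *STRESS*, of generic strict complementarity (Alizadeh, Haeberly and Overton, 1997).

**Theorem 3.** *Under (2) and (3), with probability at least $1-K^c\theta$, either $\beta_m\ge a$, or $B_*$ has rank $r<m$ with $\beta_r\ge a$ and $\nu_{r+1}\ge a$.*

*Proof.* Fix $1\le r<m$, put $b=\theta^r$, and let

$$A_r=\{\delta\in[2/K,1]^M:\ \beta_r\ge b,\ \ \beta_{r+1}+\nu_{r+1}\le\theta b\}.$$

We first show that $P(\delta\in A_r)\lesssim\theta$.

For $\delta\in A_r$ let $\Pi=\sum\pi_{ij}A_{ij}$ be the spectral projector of $B_*$ for the eigenvalues $\beta_{r+1},\dots,\beta_{n-1}$. Put $\bar B=B_*-\Pi B_*\Pi$. Then $\|\bar B-B_*\|\lesssim\theta b$ and $\Pi\Omega_*\Pi=\Omega_*$. For $t\ge0$ the pair $(\bar B,\Omega_*+t\Pi)$ is admissible in (11), and

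$$\Delta(\bar B,\Omega_*+t\Pi)=\Delta(\bar B,\Omega_*)+t\,v(\delta),\qquad v_{ij}(\delta)=-\sqrt{s_{ij}(\bar B)}\;\pi_{ij}/w_{ij}.$$

Here $\|\Delta(\bar B,\Omega_*)-\delta\|\lesssim\theta b$ and $1\lesssim\|v(\delta)\|\lesssim1$.

Consider a ball $\mathcal B$ of radius $\rho=K^{-c_1}b$ which meets $A_r$; the absolute constant $c_1$ is chosen below. Fix one point of $\mathcal B\cap A_r$, and let $v_0$ be the value of $v$ there. On $A_r$ the projector $\Pi$ separates eigenvalues at most $\theta b$ from eigenvalues at least $b$. By the theorem of Davis and Kahan (1970), two such projectors differ by $\lesssim1/b$ times the norm of the difference of the matrices. Therefore

$$\|v(\delta)-v_0\|\lesssim\rho/b+\theta b\qquad\text{on }\mathcal B\cap A_r.$$

Suppose that $\delta$ and $\delta'=\delta+tv_0$, $t\ge0$, both lie in $\mathcal B\cap A_r$. Then $t\lesssim\rho$. The data $\delta''=\Delta(\bar B,\Omega_*+t\Pi)$, constructed from $\delta$, satisfy

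$$\|\delta''-\delta'\|\lesssim\theta b+t\rho/b .$$

For large $c_1$ this implies $\delta''\in Q$. The matrix $\Omega_*$ belonging to $\delta''$ is then $\Omega_*(\delta)+t\Pi$, so $\nu_{r+1}(\delta'')\ge t$. On the other hand $\nu_{r+1}(\delta')\le\theta b$. The Lipschitz property gives

$$t\le K^c(\theta b+t\rho/b).$$

Choose $c_1$ so that $K^c\rho/b\le1/2$. Then $t\lesssim\theta b$.

Thus every line parallel to $v_0$ meets $\mathcal B\cap A_r$ in a set of diameter $\lesssim\theta b$. The $(M-1)$-dimensional volume of a central section of $\mathcal B$ is at most $M/\rho$ times the volume of $\mathcal B$. Hence $A_r$ occupies a fraction $\lesssim\theta b/\rho\lesssim\theta$ of every ball of radius $\rho$. Let $\xi$ be uniform in the ball of radius $\rho$ about zero and independent of $\delta$. By (3),

$$P(\delta\in A_r)\le P(\delta+\xi\in A_r)+K\rho\lesssim\theta .$$

Now let $\delta$ lie in none of $A_1,\dots,A_{m-1}$. By Corollary 1, $\beta_1\ge\theta$. Let $r\le m$ be the largest index with $\beta_r\ge\theta^r$. If $r=m$, the first alternative holds. Otherwise $\beta_{r+1}<\theta^{r+1}<\beta_{r+1}+\nu_{r+1}$. Then $\nu_{r+1}>0$, so $\beta_{r+1}=0$ and $\nu_{r+1}>\theta^{r+1}\ge a$. ∎

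**Lemma 1.** *Let $\delta\in Q$ satisfy one of the alternatives of Theorem 3, and let $X^s$ be thin. Then Step 3 produces an $a^2$-regular configuration of dimension less than $m$.*

*Proof.* Write $X=X^s$, and take a unit $v$ with $\|Xv\|^2\le\eta$. For a unit $y\perp\mathbf 1$ and $U=yv^T$ we have $J_{ij}^2(U)\lesssim\eta$. So (4) and (7) give $\Omega(X)\succeq-K^c\eta I$. Also $|\langle\Omega(X),XX^T\rangle|\lesssim\eta^9$.

Apply (5) with a global minimum point $Z$ in $R^n$. The left side is nonpositive, so the last sum is $\lesssim\eta$. Hence

$$\|XX^T-B_*\|\lesssim\eta^{1/2}=a^{15}.$$

In particular $\beta_m<a$, and the second alternative of Theorem 3 holds, with some rank $r<m$.

Each projection in Step 3 subtracts from $YY^T$ a positive semidefinite matrix of norm at most $a^{14}$. The final $Y$ therefore satisfies

$$YY^T\preceq XX^T,\qquad\|YY^T-B_*\|\lesssim a^{14},\qquad Y^TY\succ a^{14}I .$$

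The $(r+1)$-th eigenvalue of $XX^T$ is $\lesssim a^{15}$, so the dimension of $Y$ is at most $r$. Since $\beta_r\ge a$, it equals $r$, and $Y^TY\succeq(a/2)I$. Furthermore $d_{ij}(Y)\ge1/(8K^3)$ and $\|\Omega(Y)-\Omega_*\|\lesssim a^{14}$.

From $\Omega_*B_*=0$ we obtain $\|\nabla f(Y)\|^2=4\langle\Omega(Y)^2,YY^T\rangle\lesssim a^{14}$. This gives R1 with $\lambda=a^2$. For unit $U\in E(Y)$, (4) and (8) give $H_Y(U)\ge K^{-c}a-K^ca^{14}>a^2$, which proves R2.

Finally, let $y$ be as in R3. Then $y^TB_*y\lesssim a^{14}$, so the component of $y$ in the range of $B_*$ has squared norm $\lesssim a^{13}$. On the orthogonal complement of that range $\Omega_*\succeq aI$. Hence $y^T\Omega(Y)y\ge a/2>a^2$. ∎

**5. Rate of convergence.** The remaining obstacle is that $X^s$ may be soft. We show that the random walk makes this unlikely.

**Lemma 2.** *Under (2) and (3), with probability at least $1-K^c\theta$, Step 1 does not fail, $X^s$ is not soft for $\delta$, and $f(X^s,\delta)\le f(X^{\rm in},\delta)+\theta$.*

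*Proof.* We may condition on $X^{\rm in}$. The event in question is then determined by $s$, the increments $g^t$ and $\delta^0$, because $\delta=\delta^s=\delta^0+g^1+\dots+g^s$. Given $s$ and the increments, $\delta^0$ is a translate of $\delta$.

Compare this with the *forward model*, in which $\delta^0$ has the distribution of $\delta$ and is independent of $s$ and of the increments. By (3), the probabilities of any event in the two models differ by at most

$$K\,\mathrm E\|g^1+\dots+g^s\|\le K\tau\sqrt T=K\eta^{1/2}.$$

So it suffices to work in the forward model, with $\delta^s$ in place of $\delta$.

Put $\delta^t=\delta^0+g^1+\dots+g^t$ for all $t\le T$. Let $\kappa$ be the first $t$ with $\|\delta^t-\delta^0\|>1/(2K)$, and $\kappa=T$ if there is none. Then $\delta^t\in Q$ for $t\le\kappa$, and Doob's maximal inequality gives

$$P(\kappa<T)\le4K^2T\tau^2\lesssim\eta. \tag{12}$$

Define $X^t$ for all $t\le\kappa$ by the rule of Step 2. This rule uses neither $s$ nor later increments. Thus $X^t$ is determined by $\delta^0,g^1,\dots,g^t$.

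The function $\Phi(X,\delta)=f(X,\delta)-\sum w_{ij}\delta_{ij}^2$ is affine in $\delta$. For $1\le t\le\kappa$,

$$\Phi(X^t,\delta^t)-\Phi(X^{t-1},\delta^{t-1})=\zeta_t-\Gamma_t, \tag{13}$$

where

$$\zeta_t=-2\sum_{i<j}w_{ij}\,g^t_{ij}\,d_{ij}(X^{t-1}),\qquad\Gamma_t=f(X^{t-1},\delta^t)-f(X^t,\delta^t)\ge0 .$$

Put $\zeta_t=\Gamma_t=0$ for $t>\kappa$. The $\zeta_t$ are martingale differences with $|\zeta_t|\lesssim\tau$. Since $|\Phi(X^t,\delta^t)|\lesssim1$, summing (13) and taking expectations gives

$$\sum_{t=1}^T\mathrm E\,\Gamma_t\lesssim1. \tag{14}$$

Now suppose that $t<\kappa$ and that $X^t$ is soft for $\delta^t$. The direction $U$ is determined before $g^{t+1}$ is seen. By (8) there is a pair $(i,j)$ with $|J_{ij}(U)|\gtrsim\eta^{1/2}$. With conditional probability $1/M$ the increment $g^{t+1}$ affects this pair.

In that case the derivative of $f$ at $X^t$ in the direction $U$ changes by $\pm2w_{ij}\tau J_{ij}(U)$. Its previous modulus was at most $\eta^9$, so its new modulus is at least $K^{-c}\eta^{11/2}-\eta^9$. The new second derivative in this direction is at most $\eta^3+K^c\tau$. By Taylor's formula, the better of the points $X^t\pm\eta^3U$ decreases $f(\cdot,\delta^{t+1})$ by at least

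$$\eta^3\bigl(K^{-c}\eta^{11/2}-\eta^9\bigr)-\tfrac12\eta^6\bigl(\eta^3+K^c\eta^5\bigr)-K^c\eta^9\ \gtrsim\ \eta^{17/2}.$$

The subsequent descent does not increase $f$. Hence

$$\mathrm E\,\Gamma_{t+1}\gtrsim\eta^{17/2}\,P(t<\kappa,\ X^t\text{ is soft for }\delta^t).$$

The index $s$ is uniform and independent of the walk. So (14) yields

$$P(s<\kappa,\ X^s\text{ is soft for }\delta^s)\lesssim\frac{\eta^{-17/2}}{T}=\eta^{1/2}. \tag{15}$$

Finally, for $s<\kappa$, (13) and the monotonicity of the first descent give

$$f(X^s,\delta^s)-f(X^{\rm in},\delta^s)\le|\zeta_1+\dots+\zeta_s|+K^c\|\delta^s-\delta^0\| .$$

The expectation of the right side is $\lesssim\tau\sqrt T=\eta^{1/2}$. It therefore exceeds $\theta$ with probability $\lesssim\eta^{1/2}/\theta\le\theta$. Together with (12) and (15), this proves the lemma. ∎

Suppose that the events of Theorem 3 and Lemma 2 both occur. If $X^s$ is thick, then it is not soft, and by (7) it is $\eta^3$-regular. If it is thin, Lemma 1 applies. In both cases Step 4 succeeds, with $\lambda\ge\eta^3=\theta^{90m}$, and Theorem 2 applies. Moreover $f(X^*)\le f(X^s)$: in the thick case $Y=X^s$, and in the thin case $X^*$ is a global minimum point.

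The probability that one of the two events fails is $\lesssim\theta$. Take for $\theta$ the largest power of 2 not exceeding $pK^{-c_0}$. We have proved the following.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $1\le m<n\le K$ and $0<p<1$. Let the fixed weights and the random dissimilarities satisfy (2) and (3), and let $X^{\rm in}$, $\|X^{\rm in}\|\le K$, be chosen independently of $\delta$ and of the random choices of the algorithm. Then the preliminary phase takes at most $(K/p)^{Cm}$ operations. With probability at least $1-p$, over the data and the choices of the algorithm, it succeeds and the iteration (9) converges to a local minimum point $X^*$ of $f(\cdot,\delta)$, strict up to congruence, with*

$$\|Y^{k+1}-X^*\|\le(K/p)^{Cm}\|Y^k-X^*\|^2,\qquad\|Y^k-X^*\|\le2^{-2^k}\qquad(k\ge0),$$

*and $f(X^*,\delta)\le f(X^{\rm in},\delta)+p$. Each iteration consists of at most $N$ conjugate gradient steps. For fixed $m$, the distance $\varepsilon<1/4$ from $X^*$ is therefore reached in*

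$$(K/p)^{Cm}+O\bigl(n^3\log\log(1/\varepsilon)\bigr)$$

*operations.*

Failure is always detected, because Theorem 2 holds for every $\delta\in Q$ which passes Step 4. We may therefore repeat the preliminary phase with $p=1/2,1/4,\dots$ until it succeeds. The first $j$ attempts all fail with probability at most $2^{-j}$.

**Corollary 2.** *Under the assumptions of Theorem 4, the repeated algorithm converges quadratically to a local minimum point with probability one. For every $0<p<1/2$, the probability that more than $(K/p)^{O(m)}$ operations precede the main iteration is at most $p$.*

The proof also allows $X^{\rm in}$ to be computed from $\delta^0$ by any measurable rule with $\|X^{\rm in}\|\le K$, for example by suitably normalized classical scaling. The degree of the polynomial has not been optimized and is far too large to guide an implementation. The theorem concerns the algorithm of Section 3. It makes no claim about plain descent or about conjugate gradients without restarts, and it gives no bound for a prescribed unperturbed $\delta$.
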